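# Energy and Delay in Mobile Wireless Networks with Lévy Flight Mobility and Arbitrary Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to polylogarithmic factors, the energy needed to meet a deadline in a large mobile network when arbitrary coding is allowed. The network has $N$ cells on a torus, $N$ nodes and $N$ unicast sessions. Nodes follow independent truncated Lévy flights with exponent $\alpha\in(0,2)$. The controller learns past and present positions for free, but not future ones. If $K$ is the relaxation time of the motion, then for deadlines $D$ between $\sqrt K\,\mathrm{polylog}\,N$ and $K$, the minimum energy per bit is $\tilde\Theta(K/D)$ and the maximum throughput per unit power is $\tilde\Theta(D/K)$. Copying packets suffices to attain these values. The converse covers nonlinear codes that mix sessions. With the loss of one logarithm, it also covers fast fading Gaussian channels with path loss exponent above 3 and no advance channel knowledge. In contrast, we give a network with heterogeneous mobility in which mixing sessions saves a polynomial factor of energy.**

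***Index Terms*— Mobile Networks, Energy-Delay Tradeoff, Network Coding, Lévy Flights, Drift Analysis**

## I. Introduction

A mobile node carries data without spending transmit energy, but it moves slowly and in a direction that the network does not choose. A network that can wait may therefore run on very little energy. This paper asks how much more energy is needed when it cannot wait.

Neely [1] characterized the minimum power that stabilizes a time varying network, and approached it with a backlog based routing algorithm. For mobile networks this minimum depends only on the steady state distribution of the nodes (see also [2]). The dynamics of the motion enter through the delay bound, which grows roughly in proportion to the time $K$ that the motion takes to mix. This leaves open whether such a delay is unavoidable, and what it costs to reduce it. An answer must allow relays to duplicate data and to code across sessions.

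We give the answer for truncated Lévy flights, a standard model of human movement [12]. At one extreme this family contains the lazy nearest neighbor walk, with $K=N$. At the other it contains flights that span the network, with $K=\Theta(N^{\alpha/2})$. For causal control with free position information, and for deadlines from about $\sqrt K$ to $K$, we prove that

$$\text{energy per bit}\times\text{delay}=\tilde\Theta(K),$$

where the tilde hides powers of $\log N$.

Earlier work concerns the related tradeoff between throughput and delay. Two-hop relaying gives constant throughput per node [3], and its delay is studied for i.i.d. mobility in [4] and for random walks in [5]. For restricted classes of relaying rules, throughput collapses to the static value $N^{-1/2}$ once the delay is polynomially smaller than $N$ for Brownian motion [6], or than $N^{\alpha/2}$ for Lévy flights [7]. The best bound that we know for Lévy flights is delay $O(\min\{\sqrt{\lambda N^{1+\alpha}},N\})$ at throughput $\lambda$, in a model that also permits contacts during a flight [8]. We obtain delay $\tilde\Theta(\lambda N^{\alpha/2})$ for $N^{-\alpha/4}\le\lambda\le1$, with the endpoints understood up to logarithms. In particular, there is no collapse at $N^{\alpha/2}$. Erasure coding at the sources is treated in [9], [10]. The need for delay limits that hold for all codes is stressed in [11], and we know of no earlier tight converse of that kind for these mobility models.

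Our converse is a drift argument whose Lyapunov function is the information held by a random set of nodes. This is a multilinear extension in the sense of [14]. Multilinearity lets us compute the effect of independent motion exactly, whatever the nodes have stored. The set is defined by a moving boundary, an idea related to the moving cuts used for static networks in [13]. Our algorithm alternates replication and selection, a principle familiar from randomized search [17] and front propagation [18]. It approaches the destination one scale at a time, as is done for nodes with home locations in [19].

Section II gives an example, and Section III states the main result. Sections IV and V prove the lower and upper bounds. Section VI treats heterogeneous mobility.

## II. A Simple Example

The following informal calculation suggests the result. Nodes live on a line. In each slot a node jumps a distance $r$ with small probability $p$, to the left or right with equal chance. The variance of its step is $\sigma^2=pr^2$. A packet must travel a distance $L$ to the right.

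Give the packet to $k$ nearby nodes and wait until one of them jumps right, which takes about $2/(kp)$ slots. Discard the other copies and repeat. After $L/r$ rounds, the energy is about $kL/r$ and the delay is about $2L/(rkp)$. Their product is

$$2L^2/(pr^2)=2L^2/\sigma^2 .$$

This does not depend on $k$, and it is of the order of the time one node needs to wander a distance $L$.

Two difficulties remain. Counting copies does not give a converse, because one coded bit can be useful to many sessions. Also, a node that makes a good jump is selected by many packets at once, and this congestion can compound from round to round.

## III. The Energy-Delay Tradeoff

### A. Mobility

The cells form the torus $(\mathbb Z/L\mathbb Z)^2$, and there are $N=L^2$ nodes. We write $|\cdot|$ for Euclidean length and for distance on the torus. Node $a$ occupies cell $X_a(t)$ in slot $t$. Initial cells are independent and uniform. Between slots, each node takes an independent step with law $\nu$ on $\mathbb Z^2$.

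*Definition 1:* The motion is a *truncated Lévy flight* with exponent $\alpha\in(0,2)$ and cutoff $\kappa\in[1,L/3]$ if $\nu(x)=\nu(-x)$, $\nu(x)=0$ for $|x|>\kappa$, and

$$c_0^{-1}\le\nu(x)(1+|x|)^{2+\alpha}\le c_0\qquad\text{for }|x|\le\kappa .$$

The constants $\alpha,c_0$ are fixed, while $\kappa$ may depend on $N$. Define

$$K\triangleq N/\kappa^{2-\alpha}.$$

Then $L^\alpha\le K\le N$, and $K$ is the inverse spectral gap of the motion up to constant factors (Appendix A). Throughout, $N$ is sufficiently large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha,c_0$ and may change from line to line.

### B. Codes, Energy and Delay

Every node is the source of one session and the destination of another. In each slot, each source generates an independent uniform message of $B\ge1$ bits.

In slot $t$, node $a$ sends $\mu_{ab}(t)$ bits to node $b$. The schedule may depend on $\nu$, on shared randomness, and on all positions up to and including slot $t$. It may not depend on future positions or on message contents. The bits themselves are arbitrary functions of this control information and of everything the sender has generated or received. Storage is unlimited, and several hops may take place in one slot.

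Sending one bit over distance $d$ costs energy $e(d)$, where $e(0)=1$ and $1+d\le e(d)\le\infty$. A scheme *meets deadline $D$* if every message is decoded by its destination within $D$ slots, with error probability at most $10^{-3}$. Its *energy per bit* $\mathcal E$ is the limsup of the time average expected energy per slot, divided by $NB$. Let $\mathcal E^*(D)$ be the infimum of $\mathcal E$ over schemes that meet deadline $D$.

### C. Main Result

*Theorem 1:* (Energy-Delay Tradeoff) For every truncated Lévy flight, every $B$, and every deadline with $\sqrt K(\log N)^C\le D\le K$,

$$c\,\frac KD\;\le\;\mathcal E^*(D)\;\le\;\frac KD(\log N)^C .$$

The upper bound is attained by copying whole messages within cells, with at most $B(K/D)(\log N)^C$ bits sent in any cell in any slot.

*Corollary 1:* Suppose each node has average power at most $P$, and define throughput as $\lambda=B/P$. In the setting of Theorem 1, the largest throughput is $\tilde\Theta(D/K)$. This remains true if transmissions must stay within cells and the links in each cell share $P$ bits per slot.

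The corollary follows from $B\mathcal E\le P$ and the last sentence of the theorem.

Routing without duplication cannot attain this tradeoff with in-cell transmissions. Whichever node carries a bit, its position relative to the destination is a random walk with a uniform start, until the two meet. The bit is therefore delivered within $D$ slots with probability at most $D/N$.

## IV. Minimum Energy for a Deadline

The converse does not need Definition 1.

*Theorem 2:* Suppose the first coordinate of a step has mean zero and variance $\sigma^2$. There is an absolute constant $c>0$ such that every scheme meeting deadline $D$ satisfies

$$\mathcal E\ge c\min\left\{L,\ \frac{N}{\sigma^2D}\right\}.$$

For truncated Lévy flights, $\sigma^2\le C\kappa^{2-\alpha}$. Also $K/D\le\sqrt K\le L$ when $D\ge\sqrt K$. Hence Theorem 2 gives the lower bound in Theorem 1.

### A. Information Drift

In this subsection the nodes may follow any independent Markov chains, not necessarily identical ones.

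Fix a window of slots and number them $0,\dots,T-1$. After observing the positions in slot 0, choose a collection $M$ of messages that will be generated in the window. Call these messages *tracked*, and let $|M|$ be their total length. Give them to their sources at the start of slot 0. The encoders ignore them until their true generation times.

Let $\mathcal H_t$ consist of all positions through slot $t$, everything that happened before slot 0, all untracked messages, and all random choices of the scheme. Given $\mathcal H_t$, the tracked messages are independent and uniform. Let $Y_Z(t)$ be everything known to a set $Z$ of nodes at the start of slot $t$. Define $I_t(Z)$ as the mutual information between $M$ and $Y_Z(t)$ under the conditional law given $\mathcal H_t$. This random variable has three properties.

1. It is nondecreasing in $Z$ and lies in $[0,|M|]$.
2. $I_{t+1}(Z)$ is determined by $\mathcal H_t$. Indeed, given $\mathcal H_t$, the next moves are independent of $M$ and of everything received in slot $t$.
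3. Given $\mathcal H_t$, $Y_Z(t+1)$ is a function of $Y_Z(t)$ and the bits entering $Z$. Hence

$$I_{t+1}(Z)-I_t(Z)\le\sum_{a\notin Z,\ b\in Z}\mu_{ab}(t).\tag{1}$$

*Lemma 1:* (Information Drift) Let $q_{a,t}$ be functions from cells to $[0,1]$ such that

$$\mathbb E\{q_{a,t+1}(X_a(t+1))\mid X_a(t)=x\}\le q_{a,t}(x).\tag{2}$$

Write $q_a(t)=q_{a,t}(X_a(t))$. Let $\Phi(t)$ be the average of $I_t(Z)$ over a random set $Z$ that contains each node $a$ independently with probability $q_a(t)$. Then

$$\mathbb E\{\Phi(t+1)-\Phi(t)\mid\mathcal H_t\}\le\min\Big\{|M|,\ \sum_{a\ne b}\mu_{ab}(t)\,(1-q_a(t))\,q_b(t)\Big\}.\tag{3}$$

*Proof:* For $\vec y\in[0,1]^N$ define

$$F_t(\vec y)=\sum_ZI_t(Z)\prod_{a\in Z}y_a\prod_{a\notin Z}(1-y_a),$$

so that $\Phi(t)=F_t(\vec q(t))$. This function is affine in each coordinate, and nondecreasing by Property 1.

Given $\mathcal H_t$, the coefficients of $F_{t+1}$ are fixed by Property 2, and the coordinates of $\vec q(t+1)$ are independent. Using (2),

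$$\mathbb E\{\Phi(t+1)\mid\mathcal H_t\}=F_{t+1}\big(\mathbb E\{\vec q(t+1)\mid\mathcal H_t\}\big)\le F_{t+1}(\vec q(t)).$$

Averaging (1) over $Z$ bounds $F_{t+1}(\vec q(t))-F_t(\vec q(t))$ by the sum in (3). The bound $|M|$ follows from Property 1. □

### B. Proof of Theorem 2

Let $T=2D$ and $\mathcal E'>\mathcal E$. Choose a window of $T$ slots with expected energy at most $\mathcal E'NBT$.

Let $f(x)\in[0,L/2]$ be the circular distance of the first coordinate of $x$ from zero. Track the messages generated in slots $0,\dots,D-1$ by sources with $f(X_a(0))\le L/8$.

Put $v=L/(16T)$ and fix $u\in[L/4,5L/16]$. For every node use

$$q_t(x)=\Pr\big[f(X(s))\ge u+vs\text{ for some }s\in\{t,\dots,T\}\ \big|\ X(t)=x\big].$$

The Markov property gives (2). We will apply Lemma 1 and then average over $u$.

Let $S_j$ be the first coordinate of a sum of $j$ steps, and let $G=\sup_{j\ge0}(|S_j|-vj)$. Kingman's inequality [15] states that a random walk started at zero, whose i.i.d. increments have mean $-v<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2v)$. Applying it to both signs of $S_j$ gives

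$$\delta\triangleq\frac{\mathbb E\{G\}}L\le\frac{\sigma^2}{vL}=\frac{32\sigma^2D}{N}.\tag{4}$$

Since $f$ changes by at most $|S_j|$ in $j$ steps,

$$\mathbf 1\{f(x)\ge u+vt\}\le q_t(x)\le\Pr[G\ge u+vt-f(x)].\tag{5}$$

*Initial value.* $I_0(Z)$ is the length of the tracked messages whose sources lie in $Z$. By (5), each such source is included with probability at most $\Pr[G\ge L/8]\le8\delta$. Thus $\mathbb E\{\Phi(0)\}\le8\delta NBD$.

*Final value.* Consider any of the $ND$ messages generated in slots $0,\dots,D-1$. Its source and destination move independently and have uniform positions. So with probability at least $1/25$, it is tracked and its destination has $f\ge3L/8$ in slot $T$. Such a destination always belongs to $Z$, since $u+vT\le3L/8$.

By Markov's inequality, the error probability of the message given $\mathcal H_T$ exceeds $1/10$ with probability at most $1/100$. When it does not, Fano's inequality shows that the destination has at least $0.4B$ bits of information about the message. The tracked messages are independent, so the information about $M$ is at least the sum of these amounts. Hence

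$$\mathbb E\{\Phi(T)\}\ge0.4\,(1/25-1/100)\,NBD=0.012\,NBD .$$

*Drift.* For cells $x,y$, inequality (5) gives

$$\int(1-q_t(x))\,q_t(y)\,du\le\mathbb E\{(f(y)+G-f(x))^+\}\le|x-y|+\delta L .$$

The range of $u$ has length $L/16$. After averaging, a bit sent from $x$ to $y$ therefore contributes at most $16\max\{\delta,1/L\}(1+|x-y|)$ to (3), and it costs at least $1+|x-y|$.

Sum (3) over the window, divide by $NBD$, and let $\mathcal E'\downarrow\mathcal E$. We obtain

$$0.012\le8\delta+32\max\{\delta,1/L\}\,\mathcal E.\tag{6}$$

With (4), this gives $1+\mathcal E\ge c\min\{L,N/(\sigma^2D)\}$.

Finally, track one session at a time and apply (1) with $Z$ equal to its destination. By the same use of Fano's inequality, each destination receives at least $0.39BD$ bits in expectation during the window. So $\mathcal E\ge0.19$, and the additive 1 can be absorbed into $c$. □

### C. Gaussian Channels

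Lemma 1 uses the links only through (1). It can therefore also account for broadcast, interference and physical layer cooperation.

Suppose each slot contains any fixed number of uses of the channel

$$y_b=\sum_{a\ne b}h_{ab}x_a+z_b ,$$

where the $z_b$ are independent unit complex Gaussians. Given the positions, the gains $h_{ab}$ are drawn independently for every pair and every use. They have mean zero and satisfy

$$\mathbb E\{|h_{ab}|^2\}\le g_{ab}(t)\triangleq(1+|X_a(t)-X_b(t)|)^{-\gamma}.$$

All nodes learn the gains after the use, but not before. The input $x_a$ is any function of what node $a$ knows, and it costs energy $|x_a|^2$.

*Theorem 3:* Let the motion be as in Theorem 2, and let $\gamma>3$ and $D\le N$. Every scheme for this channel that meets deadline $D$ satisfies

$$1+\mathcal E\log N\ge c\min\{L,\ N/(\sigma^2D)\},$$

where $c>0$ depends only on $\gamma$.

*Proof:* We use the received power bound familiar from static networks [16]. Condition on $\mathcal H_t$. The gains are independent of $M$ and the past, and nodes in $Z$ can subtract their own signals. So one channel use increases the information in $Z$ by at most

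$$\sum_{b\in Z}\log_2\Big(1+\mathbb E\Big|\sum_{a\notin Z}h_{ab}x_a\Big|^2\Big)\le\frac1{\ln2}\sum_{a\notin Z,\ b\in Z}g_{ab}(t)\,\mathbb E|x_a|^2 .$$

Cross terms vanish because the gains are independent and centered. Thus (1) holds with $\mu_{ab}(t)=g_{ab}(t)P_a(t)/\ln2$, where $P_a(t)$ is the conditional expected energy of node $a$ in slot $t$.

If no cell holds more than $\log N$ nodes, then $\gamma>3$ gives

$$\sum_b\mu_{ab}(t)\big(1+|X_a(t)-X_b(t)|\big)\le C_\gamma P_a(t)\log N .$$

In the other slots use the bound $|M|\le NBD$ in (3). A slot is of this kind with probability at most $N/\lfloor\log N\rfloor!$, so these slots contribute $o(NBD)$ in total. The derivation of (6) now applies with $C_\gamma\mathcal E\log N$ in place of $\mathcal E$ and an added $o(1)$. □

## V. A Replication and Selection Algorithm

We return to Definition 1 and the links of Section III-B. Write $x\lesssim y$ for $x\le y(\log N)^C$. An event is *negligible* if its probability decays faster than every power of $N$, uniformly in the parameters. A union of polynomially many negligible events is negligible.

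### A. The Algorithm

Fix a target delay $D_0\in[\sqrt K,K]$. Define

$$\Lambda=\lceil(\ln N)^3\rceil,\qquad\psi(r)=\max\{r^\alpha,\ r^2\kappa^{\alpha-2}\},\qquad\bar\tau=\Lambda^{18}D_0\kappa/L .$$

The value $\psi(r)$ is roughly the time a node takes to move a distance $r$. Note that $\psi(L)=K$ and $\psi(2r)\le4\psi(r)$. Define $r_{min}$ by $\psi(r_{min})=\Lambda^{18}$, so that $\Lambda^9\le r_{min}\lesssim1$.

To each radius $r\in[r_{min},L]$ assign durations $\tau,\tau'$ as follows:

$$\begin{aligned}
\tau&=\lfloor\min\{\psi(r)/\Lambda,\bar\tau\}\rfloor,&\tau'&=2\tau&&\text{if }r\le\kappa/10,\\
\tau&=\lfloor\psi(r)/\Lambda\rfloor,&\tau'&=2\lceil\Lambda^4\psi(r)\rceil&&\text{if }r>\kappa/10 .
\end{aligned}$$

Put $\rho=\tau/(\Lambda^5\psi(r))$ and $k=\Lambda^3/\rho$. Since $\sqrt{\psi(r)}\ge\Lambda^9$ and $\bar\tau\ge\Lambda^{18}\sqrt{\psi(\kappa)}$,

$$\tfrac12\Lambda^8\sqrt{\psi(r)}\le\tau\le N,\qquad\Lambda^9\le k\le2\sqrt{\psi(r)}.\tag{7}$$

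Let $W_t\in\mathbb Z^2$ be a sum of $t$ steps, with law $p_t$. Define

$$\varphi(x)=\min\Big\{1,\frac{\rho}{r^2p_{\tau'}(x)}\Big\}\,\mathbf 1\{|x|\le\Lambda^3r\}.$$

Each message has a set of *holders*, which changes only at the end of a step. All coins below are independent, and ties are broken by node index.

*Stage of radius $r$, from center $z$ to center $z'$:*

1. *Disperse* ($\tau$ slots). In every slot, each holder copies the message to each other node in its cell with probability $\Lambda^3/\tau$. Among recipients that finish the step within $4r$ of $z$, choose $\Lambda$ as the new holders, or all if there are fewer.
2. *Replicate* ($\tau$ slots). Copy in the same way with probability $k/\tau$. All recipients that finish within $6r$ of $z$ become the new holders.
3. *Select* ($\tau'$ slots). Nobody transmits. A holder with displacement $x$ over this step survives with probability $\varphi(x)$. Among survivors within $r$ of $z'$, choose $\Lambda$ as the new holders, or all if there are fewer.

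Step 1 unloads nodes that were selected by many messages. The thinning by $\varphi$ stops survivors from clustering.

An *attempt* starts with the source as the only holder and has three phases.

- *Transport.* Put $r_0=\max\{LD_0/K,\ \kappa/10,\ r_{min}\}$ and $m=\lceil2L/r_0\rceil$. At launch, let $x$ be the cell of the source, and let $w$ be a shortest representative in $\mathbb Z^2$ of the vector from $x$ to the destination, chosen by a fixed rule. Run $m$ stages of radius $r_0$ along the centers $z_i=x+\lfloor iw/m\rfloor$, $0\le i\le m$, with coordinatewise rounding. Consecutive centers are at most $r_0$ apart. Let $T_1$ be the duration of this phase.
- *Approach.* Put $r_1=\min\{L,\max\{r_0,\psi^{-1}(\Lambda T_1)\}\}$ and $r_{j+1}=\max\{r_j/2,r_{min}\}$. Run stages with radii $r_1,r_2,\dots$, ending with the first of radius $r_{min}$. In each, $z$ and $z'$ are the positions of the destination at the start and end of the stage. The rule is causal because $z'$ is used only at the end.
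- *Delivery.* One holder waits $\tau'/2$ slots, with $\tau'$ taken from the last stage. It delivers the message if it then shares a cell with the destination.

The duration $T_*$ of an attempt is deterministic. Put $\pi=\rho/(2r_{min}^2)$, with $\rho$ taken from the last stage. Each message makes $R=\lceil\Lambda/\pi\rceil\lesssim1$ attempts, one after another.

The controller simulates these rules for all messages. It silences any cell whose simulated demand in a slot exceeds the cap in the next theorem. Elsewhere it performs each simulated transmission whose sender really has the message.

*Theorem 4:* For a suitable $C$, use a cap of $(K/D_0)(\log N)^C$ message transmissions per cell per slot. Then each message is delivered within $D_0(\log N)^C$ slots, except on a negligible event.

There are $N$ cells and $N$ new messages per slot, so the cap also bounds the energy per bit. Taking $D_0=D/(\log N)^C$ gives the upper bound in Theorem 1.

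### B. Properties of the Motion

Two nodes *meet* in a slot if they share a cell. The appendices prove the inequality

$$\Pr\Big[\max_{s\le t}|W_s|>r\Big]\le Ct/\psi(r)\qquad(r\ge1)\tag{8}$$

and the following two lemmas.

*Lemma 2:* Fix a window of $\tau$ slots, where $\Lambda^2\le\tau\le N$. Except on a negligible event, no cell holds more than $\Lambda$ nodes in the window, no two nodes meet more than $\Lambda$ times, and every node meets at least $\tau/\Lambda$ different nodes.

*Lemma 3:* For each $r\in[r_{min},L]$ there is a set $\mathcal G\subset\mathbb Z^2$ that contains 0 and satisfies $\Pr[W_{\tau'}\notin\mathcal G]\le C\Lambda^{-1/2}$, such that

$$p_{\tau'}(x)\varphi(x)=\rho/r^2\qquad\text{for every }x\in\mathbb Z^2\text{ within }8r\text{ of }\mathcal G .$$

We also use the following bound for a sum $S$ of independent variables in $[0,\beta]$:

$$\Pr[S>2\mathbb E\{S\}+\beta\Lambda]\le e^{-\Lambda}.\tag{9}$$

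It follows from $\mathbb E\{e^{S/\beta}\}\le e^{2\mathbb E\{S\}/\beta}$.

### C. Performance Analysis

We analyze the simulated process, which has no cap. Three lemmas bound its duration, its failure probability and its load.

*Lemma 4:* $T_*\lesssim D_0$, and the values of $k$ over all stages of an attempt satisfy $\sum k\lesssim K/D_0$.

*Proof:* A stage with $r>\kappa/10$ has $k\lesssim1$ and duration $\lesssim\psi(r)\le100Kr^2/L^2$. A stage with $r\le\kappa/10$ has duration at most $4\bar\tau$, and

$$k\lesssim1+\psi(\kappa)/\bar\tau\le1+K\kappa/(D_0L).$$

Transport has $m\le3L/r_0\le3K/D_0$ stages. If $r_0=\kappa/10$, multiplying the bounds above by $m$ proves both claims for this phase. If $r_0>\kappa/10$, then $r_0\lesssim LD_0/K$ because $LD_0/K\ge1$. Thus $T_1\lesssim Kr_0/L\lesssim D_0$, and $mk\lesssim K/D_0$.

The approach has $O(\log N)$ stages, each with $k\lesssim K/D_0$. Those with $r\le\kappa/10$ last at most $4\bar\tau\lesssim D_0$ slots. If a stage has $r>\kappa/10$, then $\psi(r)\le\psi(r_1)\le\Lambda T_1$. This holds by definition when $r_1>r_0$. When $r_1=r_0$, it holds because a transport stage then lasts at least $\psi(r_0)$ slots. Delivery takes $\lesssim1$ slots. □

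*Lemma 5:* The event that all $R$ attempts of a message fail is negligible.

*Proof:* Call an attempt *favorable* if the following hold.

- The source stays within $r_0$ of its starting cell during the first step.
- The destination ends transport within $r_1$ of where it began.
- In each approach stage, the displacement of the destination has length at most $r$ over Steps 1 and 2, and lies in $\mathcal G$ over Step 3.

This event depends only on steps taken after launch. By (8) and Lemma 3, its probability is $1-O(\Lambda^{-1/2}\log N)\ge1/2$.

We claim that, outside a negligible event, every stage of a favorable attempt ends with $\Lambda$ holders. By induction, every stage after the first then starts with $\Lambda$ holders within $2r$ of $z$.

*Step 1.* By (8), the probability that all $\Lambda$ holders stray more than $r$ is at most $(C/\Lambda)^\Lambda$. In the first stage, favorability supplies a holder that does not stray. Condition on the past and on the paths of the holders during the step, and fix a holder $a$ that does not stray.

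The other nodes move independently. Given that one of them meets $a$, it receives a copy at their first meeting with probability $\Lambda^3/\tau$. By (8) and the Markov property, it then stays within $r$ of that cell with probability at least $1/2$, and so finishes within $4r$ of $z$. These successes are independent given the set of non-holders that meet $a$. By Lemma 2, this set has at least $\tau/\Lambda-\Lambda$ members outside a negligible event. A Chernoff bound then gives at least $\Lambda^2/8\ge\Lambda$ successes, again outside a negligible event.

*Step 2.* The same argument gives at least $k/(8\Lambda)=\Lambda^2/(8\rho)$ holders within $6r$ of $z$.

*Step 3.* Condition on the past and on the path of the destination. In a favorable attempt, $z'-z$ has a representative $y+y'$ with $y\in\mathcal G$ and $|y'|\le r$, where $y=0$ during transport. For each holder there is thus a disc of radius $r$, lying within $8r$ of $y$, of displacements that bring it within $r$ of $z'$. The disc has at least $r^2$ lattice points. By Lemma 3, each holder other than the destination lands there and survives with probability at least $\rho$, independently of the others. A Chernoff bound gives at least $\Lambda$ such survivors. This proves the claim.

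At delivery, the chosen holder is within $r_{min}$ of the destination. If they are different nodes, their relative displacement over $\tau'/2$ slots has law $p_{\tau'}$. Since $0\in\mathcal G$, they meet with probability at least $\rho/r_{min}^2=2\pi$.

Let $f_j$ be the probability that the first $j$ attempts fail. Favorability is independent of earlier attempts, so $f_j\le(1-\pi)f_{j-1}+\eta$ with $\eta$ negligible. Hence $f_R\le e^{-\Lambda}+R\eta$. □

*Lemma 6:* Outside a negligible event, the number of transmissions in a given cell and slot is $\lesssim K/D_0$.

*Proof:* Consider a *cohort* of $N$ attempts, one per session, launched in the same slot. We work outside the negligible events of Lemma 2.

We may also assume that, at each stage, no cell is the center $z$ of more than $\Lambda$ attempts in the cohort. For the approach this is the occupancy bound. During transport each center is uniform, because $x$ is uniform and independent of $w$. The sessions split into three classes of node-disjoint pairs, and centers within a class are independent. A binomial tail bound gives the assertion.

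Fix a stage. Let $U_j(a)$ be the expected number of attempts in the cohort for which node $a$ is a holder after Step $j$. The expectation is over the coins, given the motion. It depends only on the motion up to the end of that step. Write $U_j^{max}=\max_aU_j(a)$.

A node has at most $\tau\Lambda$ meetings in Step 2, so

$$U_2^{max}\le k\Lambda\,U_1^{max}.\tag{10}$$

An attempt has at most $\Lambda$ holders during Step 2, so it makes at most $k\Lambda^2$ copies in expectation. Those retained are within $6r$ of its center. Hence the total of $U_2$ in any disc of radius $r$ is at most $Cr^2k\Lambda^3$.

Let $\xi_a$ be the displacement of node $a$ in Step 3, and let $X'_a$ be its final cell. Then $U_3(a)\le U_2(a)\varphi(\xi_a)$. The function $p_{\tau'}\varphi$ is at most $\rho/r^2$. Its support is covered by $C\Lambda^6$ discs of radius $r$, each of which wraps around the torus a bounded number of times. Given the motion through Step 2, every cell $y$ therefore satisfies

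$$\sum_aU_2(a)\,\mathbb E\{\varphi(\xi_a)\mathbf 1\{X'_a=y\}\}\le\frac\rho{r^2}\cdot C\Lambda^6\cdot r^2k\Lambda^3=C\Lambda^{12}.\tag{11}$$

This bound does not depend on the loads of earlier stages. It persists when $X'_a$ is replaced by the position of $a$ in any later slot, because the motion is doubly stochastic.

Mark quantities of the next stage with a plus sign. Let $n_{ab}$ count the meetings of $a$ and $b$ in its first step. Then

$$U_1^+(b)\le\frac{\Lambda^3}{\tau^+}\sum_{a\ne b}U_2(a)\,\varphi(\xi_a)\min\{n_{ab},\Lambda\}.$$

Condition on the motion through Step 2 and on the later path of $b$. The terms of this sum are then independent and at most $\Lambda U_2^{max}$. By (11), their total mean is at most $C\Lambda^{12}\tau^+$. Applying (9) for every $b$, and then (10), shows that outside a negligible event

$$(U_1^+)^{max}\le C\Lambda^{15}+\frac{\Lambda^6k}{\tau^+}\,U_1^{max}.\tag{12}$$

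Since $r^+\ge r/2$, inequality (7) gives $k/\tau^+\le8\Lambda^{-8}$. The coefficient in (12) is therefore at most $1/2$. In the first stage $U_1^{max}\le\Lambda^4$, because each node is the source of one attempt. By induction, every stage has

$$U_1^{max}\lesssim1,\qquad U_3^{max}\le U_2^{max}\lesssim k .$$

Given the motion, a node thus makes $\lesssim k^-/\tau$ expected transmissions for the cohort in a slot of Step 1. Here $k^-$ belongs to the previous stage and equals 1 at the start. In a slot of Step 2 it makes $\lesssim k/\tau$.

At most $R$ cohorts are launched per slot, so at most $R\tau$ are in a given transmitting step at once. Sum over stages and over the at most $\Lambda$ nodes in the cell, and add at most $R\Lambda$ deliveries. By Lemma 4, the conditional expected demand is $\lesssim\sum k\lesssim K/D_0$.

Given the motion, the attempts are independent, and each contributes at most $\Lambda^2$ transmissions to the cell in that slot. A last application of (9) completes the proof. □

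*Proof of Theorem 4:* A message is active for $RT_*\lesssim D_0$ slots. By Lemma 6 and a union bound, no cell is silenced during this time, outside a negligible event. The message then follows its simulation, and Lemma 5 shows that it is delivered. □

## VI. Heterogeneous Mobility

Theorem 1 shows that coding saves at most a polylogarithmic factor in its range. One might expect this whenever links work equally well in both directions, as is the case for completion times in static undirected networks [13]. The next result shows that mobility breaks this expectation. In particular, a converse cannot in general be proved one session at a time.

Call a scheme *separate* if each transmitted bit belongs to one session and is computed only from the data of that session and the control information. Energy per bit is now normalized by the number of sessions.

*Theorem 5:* For every $n\ge3$ there are a deadline $D$ and a network with $n$ sessions and $O(n^6\log n)$ independently moving nodes, with unit cost in-cell transmissions in both directions and no other links, such that:

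(a) some code meets the deadline with $\mathcal E=O(n)$;

(b) every separate scheme that meets it has $\mathcal E=\Omega(n^2)$.

*Proof:* We use mobility to imitate a directed graph of the type used in [20] to separate coding from routing. Its vertices are $s_1,\dots,s_n$, $d_1,\dots,d_n$, and those of a path $v_0\to\dots\to v_\ell$ with $\ell=n^2$. The other edges are $s_i\to v_0$, $v_\ell\to d_i$, and $s_i\to d_j$ for $i\ne j$. Session $i$ runs from $s_i$ to $d_i$.

Each vertex is a cell containing one static node. Put $h=\lceil A\log n\rceil$ for a large absolute constant $A$, and let $D=2h(\ell+2)$ and $Q=D\ell$. Each edge has $Q$ *couriers*. Independently in each slot, a courier is at the tail of its edge with probability $1/Q$, and otherwise at the head. There are $O(n^2)$ edges, which gives the stated number of nodes.

(a) The tail of an edge hands its data to the first courier that appears, and the courier passes it to the head on returning. This uses two transmissions and takes at most $2h$ slots, except with probability at most $2e^{-h}$.

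Send each message from $s_i$ to $v_0$ and to every $d_j$ with $j\ne i$. Send the bitwise sum of the $n$ messages along the path and on to every destination. Each destination cancels the other messages. Every edge carries $B$ bits per generation, so $\mathcal E=O(n)$. A union bound over the edges gives the required error probability.

(b) Let $T=2D$ and choose a window as in Section IV-B. Fix $i$, track the first $D$ messages of session $i$ in the window, and consider only the transmissions of that session.

Choose $J$ uniformly from $\{1,\dots,\ell\}$, and define the set of cells

$$\mathcal S=\{d_i\}\cup\{s_j:j\ne i\}\cup\{v_J,\dots,v_\ell\}.$$

The only edge entering $\mathcal S$ is $v_{J-1}\to v_J$. Let $q_{a,t}(x)$ be the probability that node $a$, when at $x$ in slot $t$, is in $\mathcal S$ during one of the slots $t,\dots,T$. These functions satisfy (2). They equal 0 for the source and 1 for the destination. Thus $\Phi(0)=0$ and $\mathbb E\{\Phi(T)\}\ge0.39BD$.

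A transmission inside $\mathcal S$ has $q_a=1$ and contributes nothing to (3). Outside $\mathcal S$, the receiver has $q_b\le T/Q=2/\ell$, unless it is a courier of the edge $v_{J-1}\to v_J$. For a fixed receiver this exception has probability at most $1/\ell$ over $J$.

After averaging over $J$, each bit therefore contributes at most $3/\ell$ to (3). So session $i$ spends expected energy at least $0.13\,\ell BD$ in the window. Summing over sessions proves (b). □

The gap arises because motion is unpredictable. A controller that knew which courier would next visit the tail could use any edge backwards. It could then route $s_i,d_j,s_l,d_i$, with $i,j,l$ distinct, in six transmissions. Thus Lemma 1 requires causality, unlike the minimum power theorem of [1].

## VII. Conclusions

Under truncated Lévy flight mobility, the mixing time that appears in the delay bounds of [1] is a limit on all causal codes. For deadlines from about $\sqrt K$ to $K$, it equals the product of delay and minimum energy per bit, up to logarithmic factors. Replication and selection attain this product.

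The algorithm uses the step law and free position information, and we have not optimized its logarithmic factors. Deadlines below $\sqrt K$ remain open. So does the tradeoff for arbitrary codes when positions are redrawn independently in every slot, where the obstacle is finding the destination and Theorem 2 gives only a constant bound.

## Appendix A — Random Walk Estimates

*Proof of (8):* A step has second moment at most $C\kappa^{2-\alpha}$, so Doob's inequality gives (8) for $r\ge\kappa$. For $r<\kappa$, a step is longer than $r$ with probability at most $Cr^{-\alpha}$. Replacing such steps by zero leaves centered steps with second moment at most $Cr^{2-\alpha}$. A union bound and Doob's inequality finish the proof. □

Let $\hat\nu(\theta)=\sum_x\nu(x)\cos(\theta\cdot x)$ for $\theta\in[-\pi,\pi]^2$. (In the appendices, $\pi$ has its usual meaning.) If $0<|\theta|\le1$, put $s=\min\{\kappa,1/|\theta|\}$. Then

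$$1-\hat\nu(\theta)\ge c\sum_{|x|\le s}\nu(x)(\theta\cdot x)^2\ge c|\theta|^2s^{2-\alpha}.$$

If $|\theta|>1$, the four unit steps give $1-\hat\nu(\theta)\ge c$. Also $\hat\nu\ge-1+2\nu(0)$. Together these give

$$|\hat\nu(\theta)|\le\exp\big(-c\min\{\kappa^{2-\alpha}|\theta|^2,\ |\theta|^\alpha\}\big).\tag{13}$$

The eigenvalues of the motion are $\hat\nu(\theta)$ for $\theta\in(2\pi/L)\mathbb Z^2$. Inequality (13) and the bound $1-\hat\nu(\theta)\le C\kappa^{2-\alpha}|\theta|^2$ show that the spectral gap is $\Theta(1/K)$.

*Proof of Lemma 2:* The occupancy of a cell is binomial with mean 1, which gives the first claim.

By (13), $|\hat\nu(\theta)|\le e^{-c|\theta|^2}$. Fourier inversion on the torus then bounds every $s$-step transition probability by $C/s$ for $1\le s\le N$. Fix the path of node $a$. From any starting cell, another node $b$ has at most $g=C\log N$ expected meetings with $a$ in the rest of the window. Markov's inequality and the strong Markov property bound the probability of more than $j\lceil2g\rceil$ meetings by $2^{-j}$. This gives the second claim.

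Since $b$ is uniform in every slot, its expected number of meetings with $a$ is $\tau/N$. It therefore meets $a$ with probability at least $\tau/(Ng)$. Given the path of $a$, these events are independent over $b$. A Chernoff bound gives the third claim. □

## Appendix B — Proof of Lemma 3

By the definition of $\varphi$, it suffices to show that every $x$ within $8r$ of $\mathcal G$ has $|x|\le\Lambda^3r$ and $p_{\tau'}(x)\ge\rho/r^2$.

*Case $r\le\kappa/10$.* Take $\mathcal G=\{y:|y|\le r\}$. By (8), $\Pr[W_{\tau'}\notin\mathcal G]\le C/\Lambda$.

We may generate a step by declaring it *special* with probability $cr^{-\alpha}$, in which case it is uniform on the disc of radius $10r$. With probability $1-O(1/\Lambda)$, a given set of $\tau'-1$ steps contains no special step and has a sum of length at most $r$. Sum over the position of a single special step. For $|x|\le9r$ this gives

$$p_{\tau'}(x)\ge c\,\tau'r^{-\alpha-2}\ge\rho/r^2 .$$

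*Case $r>\kappa/10$.* Put $s^2=\kappa^{2-\alpha}\tau'$, so that $c\Lambda^2r\le s\le C\Lambda^2r$. Since $\tau'\ge\kappa^\alpha$, we have $(\tau')^{1/\alpha}\ge s$. Fourier inversion and (13) give

$$|p_{\tau'}(x)-p_{\tau'}(y)|\le|x-y|\int_{[-\pi,\pi]^2}|\theta|\,|\hat\nu(\theta)|^{\tau'}d\theta\le C|x-y|s^{-3}.\tag{14}$$

Take

$$\mathcal G=\{y:\ |y|\le\Lambda^{1/4}s,\ \ p_{\tau'}(y)\ge1/(\Lambda s^2)\}.$$

By Chebyshev's inequality, $W_{\tau'}$ violates the first condition with probability at most $C\Lambda^{-1/2}$. At most $C\Lambda^{1/2}s^2$ points satisfy the first condition, so those among them that violate the second have total probability at most $C\Lambda^{-1/2}$. In particular, $\mathcal G$ is nonempty. As $\tau'$ is even, $\hat\nu^{\tau'}\ge0$ and $p_{\tau'}$ is largest at 0. Hence $0\in\mathcal G$.

If $x$ is within $8r$ of $\mathcal G$, then $|x|\le\Lambda^3r$, and (14) gives

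$$p_{\tau'}(x)\ge\frac1{\Lambda s^2}-\frac{Cr}{s^3}\ge\frac1{2\Lambda s^2}\ge\frac1{\Lambda^6r^2}\ge\frac\rho{r^2}.\qquad\square$$
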